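\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\res}{res}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\traq}{\textsf{TRAQ}}

\title{Optimal Rates for Stochastic Min-Max Multi-objective\\ Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the largest of $n$ stochastic bilevel objectives with strongly convex lower levels. Gu, Lu, Ram and Weng state the rate $\tO(\sqrt n\,K^{-2/5})$ for three error measures of this problem, after about $K$ oracle queries per objective. We give an algorithm, \traq, that attains $K^{-1/2}\,\mathrm{polylog}(nK)$ for all three at once. This is optimal up to logarithmic factors. With another value of one parameter, the algorithm attains $K^{-2/5}\,\mathrm{polylog}(nK)$ for a stronger measure, the squared Moreau-envelope gradient of the nonsmooth maximum itself. We prove that this second exponent is also optimal. The lower bound holds for all randomized algorithms, even with $O(\log K)$ objectives, trivial lower levels and smooth sample functions.
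\end{abstract}

\section{Introduction}\label{sec:intro}

In bilevel optimization (BLO), an upper-level objective is evaluated at the minimizer of a lower-level objective. Gu, Lu, Ram and Weng~\cite{gu} introduced a robust version with $n$ such pairs $(f_i,g_i)$:
\begin{equation}\label{eq:problem}
\min_{x\in\X\subseteq\R^{d_x}}\ \max_{i\in[n]}\ f_i(x,y_i^\star(x))
\quad\text{subject to}\quad
y_i^\star(x)=\argmin_{y\in\R^{d_{y_i}}}g_i(x,y),\quad i\in[n].
\end{equation}
For example, $x$ may be a representation or a vector of hyperparameters shared by $n$ learning tasks, and $y_i^\star(x)$ the model trained for task $i$. Problem~\eqref{eq:problem} then asks for good validation loss on the worst task. We write
\[
\ell_i(x)=f_i(x,y_i^\star(x)),\qquad \Phi(x)=\max_{i}\ell_i(x),\qquad F(x,\lambda)=\sum_{i}\lambda_i\ell_i(x),
\]
where $\lambda$ lies in the probability simplex $\Delta_n$.

The main theorem of \cite{gu} concerns three errors of a random output $(\bar x,\bar y,\bar\lambda)$: the stationarity of $\bar x$ for $F(\cdot,\bar\lambda)$, the largest lower-level error, and the suboptimality of $\bar\lambda$. It bounds each by $\tO(\sqrt n\,K^{-2/5})$. With a single objective, the rate $K^{-1/2}$ is attainable \cite{alset,soba}. We ask how much of the loss in $n$ and $K$ is forced by the maximum. Our results are as follows.

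\begin{itemize}
\item (Faster rate) \traq\ makes all three errors $\tO(K^{-1/2})$, with only polylogarithmic dependence on $n$. The number of queries per objective for accuracy $\eps$ falls from $\tO(n^{5/4}\eps^{-5/2})$ to $\tO(\eps^{-2})$.
\item (Stronger stationarity) \traq\ can also drive the squared Moreau-envelope gradient of $\Phi$ to $\tO(K^{-2/5})$. No smoothness of the individual samples is needed.
\item (Matching lower bounds) Neither exponent can be improved. In particular, stationarity of a maximum of a few smooth expectations is polynomially harder to reach than stationarity of one.
\end{itemize}
Throughout, $\tO$ hides problem constants and polylogarithmic factors in $n$ and $K$ (or $1/\eps$). Our results concern oracle complexity. Unlike the method of \cite{gu}, \traq\ uses mini-batches and inner loops.

\paragraph{Paper Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} gives the algorithm, the theorems and a proof sketch, and Section~\ref{sec:end} lists what remains open. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds.

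\section{Problem and Related Work}\label{sec:related}

Table~\ref{tab:related} collects the relevant bounds. As in \cite{gu}, $\eps$ always bounds a \emph{squared} stationarity measure, and we convert other results to this convention.

\begin{table}[h]
\centering\small
\caption{Queries per objective for accuracy $\eps$. The errors are defined in \eqref{eq:weak} and \eqref{eq:strong}. The bound marked $\dagger$ also requires smooth sample functions.}\label{tab:related}
\begin{tabular}{lcll}
\toprule
Method & Bilevel & Criterion & Queries\\
\midrule
MORBiT \cite{gu}, as stated & yes & $\mathcal E_x,\mathcal E_y,\mathcal E_\lambda$ & $\tO(n^{5/4}\eps^{-5/2})$\\
MORMA-SOBA \cite{soba} & yes & $\mu_\lambda$-regularized maximum & $O(n^4\mu_\lambda^{-4}\eps^{-2})$\\
SAPD+ \cite{sapd} & no & stationarity of $\Phi$ & $\mathrm{poly}(n)\,\eps^{-3}$\\
Prox-linear$^\dagger$ \cite{zx} & no & stationarity of $\Phi$ & $\mathrm{poly}(n)\,\eps^{-5/2}$\\
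\midrule
This paper, upper and lower bounds & yes & $\mathcal E_x,\mathcal E_y,\mathcal E_\lambda$ & $\widetilde\Theta(\eps^{-2})$\\
This paper, upper and lower bounds & yes & stationarity of $\Phi$ ($\mathcal E_\Phi$) & $\widetilde\Theta(\eps^{-5/2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Single-Objective BLO}
Ghadimi and Wang~\cite{gw} estimate hypergradients with a truncated Neumann series. The two-timescale method of \cite{ttsa}, on which MORBiT is built, needs $\tO(\eps^{-5/2})$ queries. Later analyses reach $\tO(\eps^{-2})$ \cite{alset,soba}.

\paragraph{Multi-Objective BLO}
Chen, Xiao and Balasubramanian~\cite{soba} treat \eqref{eq:problem} after adding a $\mu_\lambda$-strongly concave regularizer in $\lambda$. Taking $\mu_\lambda$ of order $\eps$, so that the objective changes by $O(\eps)$, turns their bound into $n^4\eps^{-6}$. They also report a gap in the proof of the main theorem of \cite{gu}. We compare with that theorem as stated and do not use it. Other recent work, such as \cite{mobl}, targets Pareto stationarity, which does not require the weights to concentrate on the worst objectives.

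\paragraph{Min-max and Compositional Optimization}
For general smooth nonconvex-concave problems, $O(\eps^{-3})$ stochastic gradients suffice \cite{sapd}. Matching lower bounds for zero-respecting algorithms appeared in \cite{wgy,sx}. Problem~\eqref{eq:problem} has more structure, since $F$ is linear in $\lambda$ and each objective can be queried separately. For a convex function of a smooth expectation, variance-reduced prox-linear methods need $O(\eps^{-5/2})$ evaluations of smooth samples \cite{zx,tpn}. The same exponent is obtained in \cite{fcco} under weaker sample assumptions, for a relaxed notion of stationarity or under a nondegeneracy condition.

\paragraph{Closely related work and borrowed techniques}
The closest results are \cite{gu,soba,zx}, and we combine several known tools.
\begin{itemize}
\item The primal step is a prox-linear step \cite{dp} on the softmax smoothing of \cite{nesterov}.
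\item The dual update draws on virtual queues \cite{neely} and optimistic exponential weights \cite{rs}.
\item Lower-level bias is removed by multilevel Monte Carlo as in \cite{asi}. This device has been used for BLO in \cite{hu,cmz}.
\item Estimating an increment by integrating a stochastic derivative appears in \cite{second,cmo}. We arrange the increments in a binary tree, as in \cite{dwork}.
\item The robust selection rule is from \cite{ny,hs}.
\item The lower bound uses a chain of hidden random directions, following \cite{carmon,arjevani}. In our chain, each direction is hidden in noisy function values, at the location of a kink of $\Phi$.
\end{itemize}
We know of no earlier lower bound of order $\eps^{-5/2}$ for this class of problems.

\section{Algorithm and Analysis}\label{sec:alg}

Subscripts $i$ index objectives, superscripts $k$ index primal steps, and superscripts $t$ index dual rounds. We write $\ell=(\ell_1,\dots,\ell_n)$. The map $\clip_c$ truncates each coordinate to $[-c,c]$, and $[\cdot]_+$ is the coordinatewise positive part.

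\subsection{\traq\ Algorithm}

\traq\ (\textbf{TR}acked values \textbf{A}nd \textbf{Q}ueues) takes an accuracy $\eps\in(0,1/4]$ and a temperature $\theta\in[\eps,\sqrt\eps]$. Put
\begin{equation}\label{eq:params}
h=\sqrt\eps,\qquad \delta=\sqrt{\eps\theta},\qquad T=\lceil\theta/\eps\rceil,\qquad \Psi(w)=\theta\log\sum_{i}e^{w_i/\theta}.
\end{equation}
Note that $\eps\le\delta\le\theta\le h\le1/2$ and $T\le2\theta/\eps$. The algorithm uses three kinds of estimates, constructed in Appendix~\ref{app:cost}:
\begin{itemize}
\item a matrix $G^k$ whose $i$th row is within $h/2$ of $\nabla\ell_i(x^k)$, with high probability;
\item a vector $R^k$ within $\delta$ of $\ell(x^k)$ in each coordinate, with high probability;
\item an estimate $Z^t$ of $\ell(z^t)$ whose coordinates have bias at most $\eps$ and mean squared error at most $\delta^2$.
\end{itemize}
It maintains tracked values $v^k\approx\ell(x^k)$ and a vector $Q\ge0$ of queues. Queue $i$ accumulates the amount by which $\ell_i$ has exceeded the weighted average. The candidate step is
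\begin{equation}\label{eq:sub}
z_k(Q)=\argmin_{z\in\X}\ \Psi\bigl(Q+v^k+G^k(z-x^k)\bigr)+\|z-x^k\|^2 .
\end{equation}
This problem is smooth and strongly convex, and solving it takes no queries. We assume it is solved exactly.

\begin{algorithm}[h]
\caption{\traq\ with accuracy $\eps$ and temperature $\theta$}\label{alg:traq}
\DontPrintSemicolon
$k\gets0$;\quad $Q^0\gets0$;\quad compute $G^0,R^0$;\quad $v^0\gets R^0$\;
\For{$t=1,\dots,T$}{
  \While{$z=z_k(Q^{t-1})$ satisfies $\|z-x^k\|>h$}{
    $x^{k+1}\gets x^k+h(z-x^k)/\|z-x^k\|$;\quad compute $G^{k+1},R^{k+1}$\;
    $w\gets v^k+G^k(x^{k+1}-x^k)$;\quad $v^{k+1}\gets w+\clip_\eps(R^{k+1}-w)$;\quad $k\gets k+1$\;
  }
  $z^t\gets z$;\quad $m^t\gets v^k+G^k(z^t-x^k)$;\quad $\lambda^t\gets\nabla\Psi(Q^{t-1}+m^t)$\;
  compute $Z^t$;\quad $Y^t\gets m^t+\clip_{\theta/2}(Z^t-m^t)$\;
  $Q^t\gets[\,Q^{t-1}+Y^t-\ip{\lambda^t}{Y^t}\mathbf 1\,]_+$\;
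}
Draw $\tau$ uniformly from $[T]$ and set $(\bar x,\bar\lambda)\gets(z^\tau,\lambda^\tau)$\;
\Return{$\bar x$, $\bar\lambda$ and robust SGD estimates $\bar y_i$ of $y_i^\star(\bar x)$}
\end{algorithm}

The run is also subject to caps on the numbers of steps and queries. These are given in Appendix~\ref{app:plan} and are reached with probability $O(\eps)$.

\subsection{Analysis}

\paragraph{Assumptions}
We work in the setting of \cite{gu}, with details in Appendix~\ref{app:assumptions}. The lower levels are smooth and strongly convex. Each $\ell_i$ is bounded, smooth and $\mu_\ell$-weakly convex. We can sample $\nabla_yg_i$, the value of $f_i$, and the usual approximate hypergradient. Only second moments of the noise are controlled.

\paragraph{Optimality and Stationarity of Solutions}
Fix $\rho>\mu_\ell$ and define
\[
\hat x_\lambda(x)=\argmin_{z\in\X}\ F(z,\lambda)+\tfrac\rho2\|z-x\|^2,\qquad
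\hat x_\Phi(x)=\argmin_{z\in\X}\ \Phi(z)+\tfrac\rho2\|z-x\|^2 .
\]
The three errors in \cite[Theorem 1]{gu}, with the proximal map taken at the returned weights, are
\begin{equation}\label{eq:weak}
\mathcal E_x=\E\|\hat x_{\bar\lambda}(\bar x)-\bar x\|^2,\quad
\mathcal E_y=\E\max_{i}\|\bar y_i-y_i^\star(\bar x)\|^2,\quad
\mathcal E_\lambda=\max_{\lambda\in\Delta_n}\E F(\bar x,\lambda)-\E F(\bar x,\bar\lambda).
\end{equation}
In $\mathcal E_\lambda$ the maximum is outside the expectation, so errors on different runs can cancel. We therefore also consider the gap $\Gamma(x,\lambda)=\Phi(x)-F(x,\lambda)\ge0$ and the errors
\begin{equation}\label{eq:strong}
\mathcal E_\Gamma=\E\,\Gamma(\bar x,\bar\lambda)\ \ge\ \mathcal E_\lambda,\qquad
\mathcal E_\Phi=\E\|\hat x_\Phi(\bar x)-\bar x\|^2 .
\end{equation}
Here $\rho^2\mathcal E_\Phi$ is the expected squared gradient of the Moreau envelope of $\Phi$ over $\X$.

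\paragraph{Theoretical Convergence Rate}
Our main result bounds all five errors.

\begin{theorem}[Convergence of \traq]\label{thm:upper}
Let Assumptions~\ref{as:outer}--\ref{as:oracle} hold, and let $0<\eps\le1/4$ and $\eps\le\theta\le\sqrt\eps$. Then \traq\ makes at most $\tO(\eps^{-3/2}\theta^{-1})$ queries per objective on every run, and
\[
\mathcal E_x\le C\eps,\qquad \mathcal E_y\le C\eps,\qquad
\mathcal E_\lambda\le C\eps\log\frac n\eps,\qquad
\mathcal E_\Gamma+\mathcal E_\Phi\le C\theta\log\frac n\eps .
\]
The constant $C$ depends only on $\rho$ and the constants in the assumptions.
\end{theorem}

The endpoints $\theta=\sqrt\eps$ and $\theta=\eps$ cost $\tO(\eps^{-2})$ and $\tO(\eps^{-5/2})$ queries. They give the two parts of the next statement.

\begin{corollary}\label{cor:rates}
With $K$ queries per objective, \traq\ can be tuned to achieve either of the following.
\begin{enumerate}
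\item[(i)] $\mathcal E_x,\mathcal E_y,\mathcal E_\lambda\le\tO(K^{-1/2})$, together with $\mathcal E_\Gamma,\mathcal E_\Phi\le\tO(K^{-1/4})$.
\item[(ii)] All five errors are at most $\tO(K^{-2/5})$.
\end{enumerate}
\end{corollary}

For the lower bounds we restrict the instances and strengthen the oracle. Call an instance \emph{regular} if $g_i(x,y)=\frac12\|y\|^2$ and $f_i(x,y)=\E_\xi\,\ell_i(x;\xi)$, where the value, gradient and Hessian of every $\ell_i(\cdot;\xi)$ have norm at most $1$ on $\X$. Regular instances satisfy our assumptions, and those of \cite{gu}, with absolute constants. A \emph{joint query} names a point of $\X$ and a sample, either fresh or used before. It returns the values and gradients of all $n$ sample functions at that point.

\begin{theorem}[Lower bounds]\label{thm:lower}
For each $\rho>1$ there is $c>0$ such that the following holds for every $K\ge10$ and every randomized algorithm that makes $K$ joint queries and returns $(\bar x,\bar\lambda)\in\X\times\Delta_n$.
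\begin{enumerate}
\item[(i)] On some regular instance with $n=2$, we have $\mathcal E_\lambda\ge1/(16\sqrt K)$.
\item[(ii)] On some regular instance with $n=64\lceil\log(K+1)\rceil$, we have
\[
\mathcal E_\Phi\ge\frac{c\,K^{-2/5}}{\log K}\qquad\text{and}\qquad
\mathcal E_x+\mathcal E_\Gamma\ge\frac{c\,K^{-2/5}}{\log^2K}.
\]
\end{enumerate}
\end{theorem}

A budget of $K$ queries per objective can be simulated by $nK$ joint queries, and $n$ is at most logarithmic here. So the exponents $1/2$ and $2/5$ in Corollary~\ref{cor:rates} are optimal. Part (i) of Theorem~\ref{thm:lower} is a routine two-point argument, and part (ii) is the new construction.

\paragraph{Comparison with Related Work}
Corollary~\ref{cor:rates}(i) improves each of the three bounds of \cite{gu} by a factor $\sqrt n\,K^{1/10}$, up to logarithms. Unlike \cite{soba}, it concerns the unregularized problem. Moving the maximum inside the expectation in $\mathcal E_\lambda$ changes the optimal joint exponent from $1/2$ to $2/5$.

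The exponent in Corollary~\ref{cor:rates}(ii) was known for single-level problems with smooth samples \cite{zx}. We obtain it for bilevel problems, under variance bounds alone, and with polylogarithmic dependence on $n$. Regular instances have smooth samples, so Theorem~\ref{thm:lower}(ii) also shows that the exponent $5/2$ cannot be lowered for Moreau stationarity in the setting of \cite{zx}.

\paragraph{Proof Sketch of Theorem~\ref{thm:upper}}
Multilevel sampling gives nearly unbiased estimates of $\ell_i$ and $\nabla\ell_i$ at polylogarithmic expected cost (Lemma~\ref{lem:mlmc}). Estimating $\ell(x^k)$ afresh at each step would be too expensive. We do so once every $1/h$ steps or so, and integrate gradients in between (Lemma~\ref{lem:cost}).

The error $\delta$ of $R^k$ can be much larger than the progress $\eps$ of a step. Clipping resolves this. The vector $v^k$ stays within $\delta$ of the truth while departing from the linear model by at most $\eps$ per step (Lemma~\ref{lem:track}). Hence every primal step lowers $\Psi(Q+v^k)$ by $\eps$.

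The weights $\lambda^t$ already account for the predicted values $m^t$, so the queues respond mainly to prediction errors. Since $T\delta^2=O(\theta^2)$, they stay of size $\tO(\theta)$ (Lemma~\ref{lem:queue}). It follows that the gap in each round is $\tO(\theta)$ and the average regret is $\tO(\theta/T)=\tO(\eps)$. Finally, all dual updates together raise $\Psi(Q+v^k)$ by $\tO(T\theta)=\tO(1)$, so there are only $\tO(1/\eps)$ primal steps (Lemma~\ref{lem:descent}).

\section{Concluding Remarks}\label{sec:end}

Up to logarithms, the optimal rate for problem~\eqref{eq:problem} is $K^{-1/2}$ under the criteria of \cite{gu} and $K^{-2/5}$ for stationarity of the maximum. Our proof of the second lower bound uses a constraint set and about $\log K$ objectives. We do not know the optimal rate for $\mathcal E_\Phi$ when $n\ge2$ is fixed, and we do not claim that the bound $K^{-1/4}$ in Corollary~\ref{cor:rates}(i) is best possible. We have not optimized logarithmic factors or condition numbers, nor tested the method numerically. It also remains open whether a single-loop method can attain these rates.

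\appendix

\section{Convergence Analysis of \traq}\label{app:upper}

\subsection{Assumptions}\label{app:assumptions}

The set $\X$ is closed and convex, and $x^0\in\X$. The approximate hypergradient is
\[
\bar\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .
\]
The following conditions hold for all $i\in[n]$, $x\in\X$ and $y\in\R^{d_{y_i}}$.

\begin{assumption}[Outer functions]\label{as:outer}
On $\X$, we have $|\ell_i|\le B$, the gradient $\nabla\ell_i$ is $L_f$-Lipschitz, and $\ell_i+\frac{\mu_\ell}2\|\cdot\|^2$ is convex for some $\mu_\ell\ge0$. Moreover,
\[
|f_i(x,y)-\ell_i(x)|+\|\bar\nabla f_i(x,y)-\nabla\ell_i(x)\|\le L\|y-y_i^\star(x)\|.
\]
\end{assumption}

\begin{assumption}[Inner functions]\label{as:inner}
The function $g_i(x,\cdot)$ is $\mu_g$-strongly convex with $L_g$-Lipschitz gradient, and $y_i^\star$ is $G_y$-Lipschitz. We are given $y_i^0$ with $\|y_i^0-y_i^\star(x^0)\|\le D_y$.
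\end{assumption}

\begin{assumption}[Oracles]\label{as:oracle}
At any $(i,x,y)$ we can draw, with fresh randomness:
\begin{enumerate}
\item[(a)] in one query, an unbiased estimate of $\nabla_yg_i(x,y)$ with variance at most $\sigma^2(1+\|\nabla_yg_i(x,y)\|^2)$;
\item[(b)] in one query, an unbiased estimate of $f_i(x,y)$ with variance at most $\sigma^2$;
\item[(c)] for any $b\in(0,1/2]$, in $O(\log(1/b))$ queries, an estimate of $\bar\nabla f_i(x,y)$ with bias at most $b$ and variance at most $\sigma^2$.
\end{enumerate}
\end{assumption}

The regularity conditions follow from Assumptions 1 and 2 of \cite{gu}, through \cite[Lemma 2.2]{gw}. The initial lower-level error also enters the bound of \cite{gu}. Oracle (c) is the Neumann-series estimator used there, applied to one objective. The variance bound in (b) is not listed among the assumptions of \cite{gu}, but the proof there uses a bound on the size of the value estimates.

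Dividing all $f_i$ and $\rho$ by a constant leaves the proximal maps unchanged. We therefore assume $L_f=1$.

\subsection{Parameters and Proof Plan}\label{app:plan}

In addition to \eqref{eq:params}, set
\[
\Lambda=18+\log\frac{(T+1)n}{\eps},\qquad
k_{\max}=\Bigl\lceil\frac{2B+3\Lambda}{\eps}\Bigr\rceil,\qquad
H=\Bigl\lceil\log_2\frac1h\Bigr\rceil,\qquad b_0=\frac{\eps}{2(H+1)} .
\]
Then $\Lambda=O(\log(n/\eps))$. The main loop is abandoned if $k$ reaches $k_{\max}$, or if some objective is about to receive more than the $K_0$ queries of Lemma~\ref{lem:cost}. In either case we set $\bar x=x^0$ and $\bar\lambda=\mathbf 1/n$, and go on to compute $\bar y$.

Until Appendix~\ref{app:final} we analyze the run with the first cap only. Every point $x$ that it queries lies in $\X$ and within $(k_{\max}+1)h=\tO(\eps^{-1/2})$ of $x^0$. Lemmas~\ref{lem:sgd} and~\ref{lem:mlmc} refer to such points. We first build the estimates. We then control the tracked values, the queues and the number of steps, in that order.

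\subsection{Estimating One Objective}

\begin{lemma}\label{lem:sgd}
For $N\ge1$, one can compute $y$ with $\E\|y-y_i^\star(x)\|^2\le1/N$ in $\tO(N)$ queries.
\end{lemma}

\begin{proof}
Let $\beta_0=\mu_g/((1+\sigma^2)L_g^2)$. Consider an SGD step of size $\beta\le\beta_0$ on $g_i(x,\cdot)$. It takes the mean squared error from $a$ to at most
\[
(1-2\beta\mu_g)a+\beta^2\bigl(\sigma^2+(1+\sigma^2)L_g^2a\bigr)\le(1-\beta\mu_g)a+\beta^2\sigma^2 .
\]
Start at $y_i^0$, whose distance from $y_i^\star(x)$ is at most $D_y+G_y\|x-x^0\|$. After $\tO(1)$ steps of size $\beta_0$ we have $a=O(1)$.

Continue with step sizes $2/(\mu_gj)$ for $j\ge j_0=\lceil2/(\mu_g\beta_0)\rceil$. Choose a constant $C\ge4\sigma^2/\mu_g^2$ with $a_{j_0}\le C/j_0$. If $a_j\le C/j$, then $a_{j+1}\le C(j-1)/j^2\le C/(j+1)$. So $O(N)$ further steps suffice.
\end{proof}

\begin{lemma}\label{lem:mlmc}
Let $\omega=(\ell_i(x),\nabla\ell_i(x))$. There is an estimator $\tilde\omega$ with $\|\E\tilde\omega-\omega\|\le b_0$ and $\E\|\tilde\omega-\omega\|^2=\tO(1)$. Suppose it is called at most $N_0$ times per objective, at adaptively chosen points. Then, with probability at least $1-\eps$, every objective receives $\tO(N_0+\eps^{-2})$ queries.
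\end{lemma}

\begin{proof}
Compute $y$ by Lemma~\ref{lem:sgd}. At $(x,y)$, average $N$ draws from oracle (b) and $N$ draws from oracle (c) with $b=1/(2\sqrt N)$. By Assumption~\ref{as:outer}, the result $\omega_N$ satisfies $\E\|\omega_N-\omega\|^2\le C_0/N$ for a constant $C_0\ge1$. It costs $\tO(N)$ queries.

Let $J=\lceil\log_2(C_0/b_0^2)\rceil$, so that $2^J=\tO(\eps^{-2})$. Define
\[
\tilde\omega=\omega_1+\sum_{j=1}^J2^j\zeta_j\,(\omega_{2^j}-\omega'_{2^{j-1}}),\qquad \zeta_j\sim\mathrm{Bernoulli}(2^{-j}).
\]
Here $\omega'_N$ is a copy of $\omega_N$, all the variables are independent, and the $j$th difference is computed only if $\zeta_j=1$. Then $\E\tilde\omega=\E\omega_{2^J}$, which is within $b_0$ of $\omega$. The $j$th summand has second moment at most $2^j(2C_02^{-j}+4C_02^{-j})=6C_0$. Thus the variance of $\tilde\omega$ is at most $C_0(1+6J)$.

For the cost, toss the coins for all $N_0$ calls in advance. A binomial variable $U$ with mean $\nu$ has $\E e^U\le e^{2\nu}$, so $\Pr(U\ge2\nu+s)\le e^{-s}$. Hence, with probability at least $1-\eps$, every objective uses every level $j$ at most $2N_02^{-j}+\log(nJ/\eps)$ times. Each use costs $\tO(2^j)$, and the total is $\tO(N_0+2^J)$.
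\end{proof}

\begin{lemma}[Robust selection \cite{ny,hs}]\label{lem:select}
Let $w_1,\dots,w_M$ be independent with $\E\|w_j-w\|^2\le V$. Let $\hat w$ be a $w_j$ that minimizes the radius of the smallest ball centered at $w_j$ containing more than half of the points. Then $\Pr(\|\hat w-w\|^2>36aV)\le a^{-M/2}$ for all $a\ge1$.
\end{lemma}

\begin{proof}
Put $s^2=4aV$. By Markov's inequality and a union bound over subsets, the probability that at least half of the points are farther than $s$ from $w$ is at most $2^M(4a)^{-M/2}=a^{-M/2}$. Otherwise the minimal radius is at most $2s$, and the selected ball contains a point within $s$ of $w$. Then $\|\hat w-w\|\le3s$.
\end{proof}

\subsection{Construction and Cost of the Estimates}\label{app:cost}

Call $(G^k,R^k)$ \emph{accurate} if $\|G_i^k-\nabla\ell_i(x^k)\|\le h/2$ and $|R_i^k-\ell_i(x^k)|\le\delta$ for all $i$. Let $\E_t$ denote expectation given everything that precedes the drawing of $Z^t$.

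\begin{lemma}\label{lem:cost}
The estimates can be constructed so that the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-\eps$, all pairs $(G^k,R^k)$ computed in the run are accurate.
\item[(ii)] $|\E_tZ_i^t-\ell_i(z^t)|\le\eps$ and $\E_t(Z_i^t-\ell_i(z^t))^2\le\delta^2$ for all $i$ and $t$.
\item[(iii)] With probability at least $1-\eps$, the main loop makes at most $K_0=\tO(\eps^{-3/2}\theta^{-1})$ queries to each objective.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose an estimator has bias at most $s/2$ and variance at most $V$. To estimate its target \emph{to accuracy $s$}, form $M=\lceil\log_2(2n(k_{\max}+1)/\eps)\rceil$ independent averages of $\lceil576V/s^2\rceil$ copies, and apply Lemma~\ref{lem:select} around their mean with $a=4$. This uses $\tO(1+V/s^2)$ copies. Given the past, the error exceeds $s$ with probability at most $2^{-M}$. We make at most $2n(k_{\max}+1)$ such estimates, so all succeed with probability at least $1-\eps$. Below we count calls of Lemma~\ref{lem:mlmc} per objective.

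\emph{Gradients.} Estimate $\nabla\ell_i(x^k)$ to accuracy $h/2$, which is allowed because $b_0\le h/4$. Over all $k$ this takes $\tO(k_{\max}/\eps)=\tO(\eps^{-2})$ calls.

\emph{Values, when $2^H$ divides $k$.} Put $s=\delta/(H+1)\ge2b_0$. Let $R_i^k$ be an estimate of $\ell_i(x^k)$ to accuracy $s$. Over all such $k$, including $k=0$, this takes $\tO((1+k_{\max}h)/\delta^2)=\tO(\eps^{-3/2}\theta^{-1})$ calls.

\emph{Values, for other $k$.} Let $2^j$ be the largest power of two dividing $k$, so $j<H$. Put $k'=k-2^j$ and $d=x^k-x^{k'}$. Then $\|d\|\le2^jh\le1$. For $U$ uniform on $[0,1]$,
\[
\ell_i(x^k)-\ell_i(x^{k'})=\E_U\ip{\nabla\ell_i(x^{k'}+Ud)}{d}.
\]
Draw $U$ and replace the gradient by its estimate from Lemma~\ref{lem:mlmc}. The bias is at most $b_0$. Since $\nabla\ell_i$ varies by at most $1$ along the segment, the variance is $\tO(\|d\|^2)=\tO(4^j\eps)$.

Estimate this increment to accuracy $s$, and add it to $R_i^{k'}$ to obtain $R_i^k$. This takes $\tO(1+4^j\eps/\delta^2)=\tO(4^j/\theta)$ calls. At most $k_{\max}/2^j$ indices have a given $j$, so the total is $\tO(k_{\max}2^H/\theta)=\tO(\eps^{-3/2}\theta^{-1})$.

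Since $2^{j+1}$ divides $k'$, each $R_i^k$ is a sum of at most $H+1$ estimates of accuracy $s$. This proves (i).

\emph{Dual estimates.} Let $Z_i^t$ be the average of $\tO(\delta^{-2})$ value estimates from Lemma~\ref{lem:mlmc} at $z^t$, enough to make the variance at most $\delta^2/2$. The bias is at most $b_0\le\eps/4$, which gives (ii). Over all $t$ this takes $\tO(T/\delta^2)=\tO(\eps^{-2})$ calls.

These counts hold on every run, and $\eps^{-2}\le\eps^{-3/2}\theta^{-1}$. Lemma~\ref{lem:mlmc} now gives (iii).
\end{proof}

\subsection{Tracking the Objective Values}

Let $N_\X$ be the normal cone of $\X$, and put $\res(x,\lambda)=\operatorname{dist}(0,\nabla_xF(x,\lambda)+N_\X(x))$.

\begin{lemma}\label{lem:track}
As long as all pairs $(G^k,R^k)$ computed so far are accurate,
\[
\|v^k-\ell(x^k)\|_\infty\le\delta,\qquad \|m^t-\ell(z^t)\|_\infty\le2\delta,\qquad \res(z^t,\lambda^t)\le4h .
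\]
\end{lemma}

\begin{proof}
For $z\in\X$ with $\|z-x^k\|\le h$, smoothness and accuracy give
\begin{equation}\label{eq:model}
\|\ell(z)-\ell(x^k)-G^k(z-x^k)\|_\infty\le h^2/2+h^2/2=\eps .
\end{equation}
We prove the first bound by induction, starting from $v^0=R^0$. The number $v_i^{k+1}$ is the projection of $R_i^{k+1}$ onto $[w_i-\eps,w_i+\eps]$. By \eqref{eq:model}, this interval contains
\[
c_i=v_i^k+\ell_i(x^{k+1})-\ell_i(x^k).
\]
So $v_i^{k+1}$ lies between $c_i$ and $R_i^{k+1}$. Both are within $\delta$ of $\ell_i(x^{k+1})$, which completes the induction. The second bound follows from the first, \eqref{eq:model} and $\eps\le\delta$.

Optimality in \eqref{eq:sub} gives $0\in(G^k)^\top\lambda^t+2(z^t-x^k)+N_\X(z^t)$. We also have $\|z^t-x^k\|\le h$ and $\|\nabla_xF(z^t,\lambda^t)-(G^k)^\top\lambda^t\|\le3h/2$. The third bound follows.
\end{proof}

\subsection{Bounding the Queues}

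Let $I_t=1$ if the run produces $z^t$ and all pairs $(G^k,R^k)$ computed up to then are accurate. Otherwise let $I_t=0$, and read any term multiplied by $I_t$ as zero. The sequence $I_t$ is nonincreasing, and $I_t$ is determined before $Z^t$ is drawn. Put $\Delta^t=Y^t-m^t$ and
\[
\Pi=\prod_{t=1}^T\Bigl(1+\frac{I_t}{\theta^2}\sum_i\lambda_i^t(\Delta_i^t)^2\Bigr).
\]

\begin{lemma}\label{lem:queue}
We have $\E\Pi\le e^{18}$. Whenever $I_t=1$,
\[
\|\E_tY^t-\ell(z^t)\|_\infty\le6\eps\qquad\text{and}\qquad \|Q^t\|_\infty\le\theta\log\bigl((T+1)n\Pi\bigr).
\]
\end{lemma}

\begin{proof}
If $I_t=1$, Lemmas~\ref{lem:cost}(ii) and~\ref{lem:track} give
\[
\E_t(\Delta_i^t)^2\le\E_t(Z_i^t-m_i^t)^2\le9\delta^2=9\eps\theta .
\]
Successive conditioning yields $\E\Pi\le(1+9\eps/\theta)^T\le e^{18}$. Next, $|\clip_{\theta/2}(a)-a|\le a^2/(2\theta)$ for real $a$. Clipping therefore adds at most $9\eps/2$ to the bias of $Z_i^t$, which proves the bound on $\E_tY^t$.

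For the queues, let $W(Q)=\sum_ie^{Q_i/\theta}=e^{\Psi(Q)/\theta}$. Fix a round, write $Q=Q^{t-1}$, and drop the other superscripts. Put $a_i=(\Delta_i-\ip\lambda\Delta)/\theta$, so that $|a_i|\le1$ and $\sum_i\lambda_ia_i=0$. Since $\lambda=\nabla\Psi(Q+m)$,
\begin{align*}
W\bigl(Q+Y-\ip\lambda Y\mathbf 1\bigr)
&=e^{(\Psi(Q+m)-\ip\lambda m)/\theta}\sum_i\lambda_ie^{a_i}\\
&\stackrel{(1)}{\le}W(Q)\sum_i\lambda_ie^{a_i}
\ \stackrel{(2)}{\le}\ W(Q)\Bigl(1+\theta^{-2}\sum_i\lambda_i\Delta_i^2\Bigr).
\end{align*}
Here (1) is convexity of $\Psi$. Step (2) uses $e^a\le1+a+a^2$ on $[-1,1]$ and bounds a variance by a second moment.

Taking the positive part adds at most $n$ to $W$, and $W(Q^0)=n$. Unrolling the recursion gives $W(Q^t)\le(t+1)n\Pi$ whenever $I_t=1$.
\end{proof}

Let $\mathcal G$ be the event that all pairs $(G^k,R^k)$ computed in the run are accurate and $\Pi\le e^{18}/\eps$. By Lemma~\ref{lem:cost}(i) and Markov's inequality, $\Pr(\mathcal G)\ge1-2\eps$. On $\mathcal G$, every queue vector that is computed satisfies $\|Q^t\|_\infty\le\theta\Lambda$.

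\subsection{Counting the Primal Steps}

\begin{lemma}\label{lem:descent}
On $\mathcal G$, the run completes all $T$ rounds with $k<k_{\max}$, and $\Gamma(z^t,\lambda^t)\le3\theta\Lambda$ for every $t$.
\end{lemma}

\begin{proof}
We follow the potential $\Psi(Q+v^k)$, where $Q$ is the current queue vector. In a primal step, let $\phi(z')=\Psi(Q+v^k+G^k(z'-x^k))$ and $z=z_k(Q)$. Convexity of $\phi$ and optimality of $z$ give
\[
\phi(x^k)\ge\phi(z)+\ip{\nabla\phi(z)}{x^k-z}\ge\phi(z)+2\|z-x^k\|^2 .
\]
By convexity again, $\phi(x^{k+1})\le\phi(x^k)-2h\|z-x^k\|\le\phi(x^k)-2\eps$. The function $\Psi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and $\|v^{k+1}-w\|_\infty\le\eps$. So the step lowers the potential by at least $\eps$.

On $\mathcal G$, a dual update raises each queue, and hence the potential, by at most $\theta\Lambda$. The total increase is at most $T\theta\Lambda\le2\theta^2\Lambda/\eps\le2\Lambda$. By Lemma~\ref{lem:track}, the potential starts at no more than $B+\delta+\theta\log n$ and never falls below $-B-\delta$. Thus, throughout the run,
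\[
k\eps\le2B+1+\log n+2\Lambda<2B+3\Lambda .
\]

For the gap, write $Q=Q^{t-1}\ge0$. Then
\[
\max_im_i^t\le\Psi(Q+m^t)=\ip{\lambda^t}{Q+m^t}-\theta\sum_i\lambda_i^t\log\lambda_i^t\le\ip{\lambda^t}{m^t}+\theta\Lambda+\theta\log n .
\]
Lemma~\ref{lem:track} gives $\Gamma(z^t,\lambda^t)\le4\delta+2\theta\Lambda\le3\theta\Lambda$.
\end{proof}

\subsection{From Residuals to Proximal Maps}

\begin{lemma}\label{lem:prox}
Let $\nu=\rho-\mu_\ell$. For $x\in\X$ and $\lambda\in\Delta_n$,
\[
\|\hat x_\lambda(x)-x\|^2\le\frac{4\res(x,\lambda)^2}{\nu^2},\qquad
\|\hat x_\Phi(x)-x\|^2\le\frac{4\res(x,\lambda)^2}{\nu^2}+\frac{4\Gamma(x,\lambda)}{\nu}.
\]
Both left-hand sides are also at most $4B/\rho$.
\end{lemma}

\begin{proof}
Let $\hat x=\hat x_\Phi(x)$ and $d=\|\hat x-x\|$, and abbreviate $r=\res(x,\lambda)$ and $\Gamma=\Gamma(x,\lambda)$. By the definition of $\hat x$ and weak convexity,
\[
\Phi(\hat x)+\tfrac\rho2d^2\le\Phi(x)=F(x,\lambda)+\Gamma\le F(\hat x,\lambda)+rd+\tfrac{\mu_\ell}2d^2+\Gamma .
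\]
The first inequality gives $d^2\le4B/\rho$. Since $F\le\Phi$, we also get $\frac\nu2d^2\le rd+\Gamma\le\frac\nu4d^2+r^2/\nu+\Gamma$. For $\hat x_\lambda$, repeat the argument with $F(\cdot,\lambda)$ in place of $\Phi$ and $0$ in place of $\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}

\emph{The errors $\mathcal E_x$, $\mathcal E_\Gamma$ and $\mathcal E_\Phi$.} On $\mathcal G$, Lemmas~\ref{lem:track} and~\ref{lem:descent} give $\res(\bar x,\bar\lambda)^2\le16\eps$ and $\Gamma(\bar x,\bar\lambda)\le3\theta\Lambda$. The complement of $\mathcal G$ has probability at most $2\eps$, and the quantities being averaged are bounded. Lemma~\ref{lem:prox} yields $\mathcal E_x=O(\eps)$ and $\mathcal E_\Gamma+\mathcal E_\Phi=O(\theta\Lambda)$.

\emph{The error $\mathcal E_\lambda$.} By linearity it suffices to treat the vertices of $\Delta_n$. Fix $i$, and let
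\[
r_t=\ell_i(z^t)-F(z^t,\lambda^t),\qquad \hat r_t=Y_i^t-\ip{\lambda^t}{Y^t}.
\]
Since $Q_i^t\ge Q_i^{t-1}+\hat r_t$ and $I_t$ is nonincreasing, Lemma~\ref{lem:queue} gives $\sum_tI_t\hat r_t\le\theta\log((T+1)n\Pi)$. By Jensen's inequality, the expectation of this sum is at most $\theta\Lambda$.

Both $I_t$ and $\lambda^t$ are determined before $Z^t$ is drawn. So Lemma~\ref{lem:queue} also gives $\E[I_tr_t]\le\E[I_t\hat r_t]+12\eps$. Therefore
\[
\E\Bigl[\frac1T\sum_{t=1}^TI_tr_t\Bigr]\le\frac{\theta\Lambda}T+12\eps\le(\Lambda+12)\eps .
\]
On $\mathcal G$, the quantity in brackets equals the mean over $\tau$ of $\ell_i(\bar x)-F(\bar x,\bar\lambda)$. Off $\mathcal G$, the two differ by at most $4B$. Hence $\mathcal E_\lambda\le(\Lambda+12+8B)\eps$.

\emph{The query cap.} By Lemma~\ref{lem:cost}(iii), imposing the cap $K_0$ changes $(\bar x,\bar\lambda)$ with probability at most $\eps$. This changes the four errors above by $O(\eps)$.

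\emph{The error $\mathcal E_y$.} At $\bar x$, run Lemma~\ref{lem:sgd} with $N=\lceil1/\eps\rceil$ independently $M=\max\{4,\lceil\log_2n\rceil\}$ times for each $i$. Select $\bar y_i$ by Lemma~\ref{lem:select}. This costs $\tO(1/\eps)$ further queries per objective. A union bound and integration of the tail give
\[
\mathcal E_y\le36\eps\Bigl(4+n\int_4^\infty a^{-M/2}\,da\Bigr)\le36\eps\,(4+4n2^{-M})\le288\eps .
\]
This completes the proof. \qed

\section{Lower Bounds}\label{app:lower}

The auxiliary symbols in this appendix are unrelated to the parameters of the algorithm.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $\ell_1(x;\xi)=\xi$ and $\ell_2(x;\xi)=0$, where $\xi\in\{\pm1\}$ has mean $+a$ or $-a$, and $a=1/(4\sqrt K)$. On these two instances, $\mathcal E_\lambda$ equals $a(1-\E_+\bar\lambda_1)$ and $a\,\E_-\bar\lambda_1$ respectively.

The Kullback--Leibler divergence between the two laws of $K$ samples is $Ka\log\frac{1+a}{1-a}\le4Ka^2=1/4$. By Pinsker's inequality, $\E_+\bar\lambda_1-\E_-\bar\lambda_1\le1/2$. The two errors thus sum to at least $a/2$, and one is at least $a/4$. \qed

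\subsection{The Hard Instance}

Set
\[
m=32\lceil\log(K+1)\rceil,\qquad S=\max\{5,\lceil(K+1)^{1/5}\rceil\},\qquad \eta=1/S,\qquad N=S^4 .
\]
The variable is $x=(x_1,\dots,x_S)$, and $\X$ is the product of $S$ unit balls of $\R^m$. The instance depends on hidden unit vectors $u_1,\dots,u_S\in\{\pm m^{-1/2}\}^m$.

Informally, near-stationarity will require moving $x_t$ close to $u_t$ for each $t$ in turn. Until $x_t$ is correlated with $u_t$, the oracle reveals $u_t$ only through a shift of size $\eta^2$ in the mean of the noise. Each of the $S$ stages will therefore take $N$ queries.

Fix a nonincreasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,1/8]$, equals $0$ on $[1/4,\infty)$, and lies in $(0,1)$ in between. Fix a convex $C^2$ function $\varphi$ with $\varphi=0$ on $(-\infty,\eta/2]$, $\varphi'=1$ on $[\eta,\infty)$ and $\varphi''\le4/\eta$. With $D_0=0$, define
\begin{align*}
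q_t(z)&=2\ip{u_t}{z}-\|z\|, & \psi_t(z)&=\varphi(q_t(z)),\\
D_t(x)&=\textstyle\sum_{s\le t}\|x_s-u_s\|^2, & A_t(x)&=\chi(D_{t-1}(x)),\\
a_t(x)&=A_t(x)\bigl[1-\chi(\tfrac12\|x_t-u_t\|^2)\bigr], & V(x)&=\textstyle\sum_tA_t(x)\psi_t(x_t).
\end{align*}
The function $q_t$ is concave. For $\|z\|\le1$ we have $\|z-u_t\|^2=1-q_t(z)-\|z\|(1-\|z\|)$, and so
\begin{equation}\label{eq:q}
\tfrac34-q_t(z)\le\|z-u_t\|^2\le1-q_t(z).
\end{equation}

A sample $\xi=(\xi_1,\dots,\xi_S)$ consists of independent signs $\xi_{t,j}$ with means $\eta^2u_{t,j}$. The $n=2m$ sample functions are
\begin{equation}\label{eq:hard}
\ell_{j,\pm}(x;\xi)=c_0\Bigl[-\eta V(x)\pm\kappa\sum_ta_t(x)\,(\eta x_{t,j}-\xi_{t,j})\Bigr],\qquad j\in[m],
\end{equation}
where $c_0$ and $\kappa$ are chosen in the next lemma. Their expectations are
\[
\ell_{j,\pm}=c_0\eta\,(-V\pm\kappa p_j),\qquad p_j(x)=\sum_ta_t(x)(x_{t,j}-\eta u_{t,j}).
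\]

\begin{lemma}\label{lem:regular}
At each $x$, at most one $a_t(x)$ is nonzero. Every $p_j$ is $C_1$-Lipschitz on $\X$ for an absolute constant $C_1\ge1$. With $\kappa=1/(6C_1)$ and a small enough absolute constant $c_0\le1$, the instance is regular.
\end{lemma}

\begin{proof}
If $a_t(x)\ne0$, then $\|x_t-u_t\|^2>1/4$, so $A_s(x)=0$ for all $s>t$. This proves the first claim.

Wherever a derivative of $\chi$ is nonzero at $D_{t-1}(x)$, we have $\|\nabla D_{t-1}\|=2\sqrt{D_{t-1}}\le1$. Also $\|\nabla^2D_{t-1}\|\le2$. So $A_t$, $a_t$ and their first two derivatives are bounded on $\X$ by absolute constants.

Where $a_t$ vanishes, one of its two factors vanishes together with its first two derivatives, and hence so does $a_t$. At any point, then, at most one term contributes to $p_j$, to the sum in \eqref{eq:hard}, and to their first two derivatives. All of these are $O(1)$ on $\X$.

It remains to bound $\eta V$. Since $q_t(z)\le\|z\|$, the function $\psi_t$ vanishes for $\|z\|\le\eta/2$, and is therefore $C^2$. On the unit ball,
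\[
0\le\psi_t\le1,\qquad \|\nabla\psi_t\|\le3,\qquad \|\nabla^2\psi_t\|\le9\cdot\frac4\eta+\frac2\eta=\frac{38}\eta .
\]
The part $\eta\sum_tA_t\nabla^2\psi_t$ of the Hessian of $\eta V$ is block diagonal, so its norm is at most $38$. Every other part of $\eta V$ and its first two derivatives is a sum of $S$ terms of size $O(\eta)$, and $S\eta=1$.
\end{proof}

By the first claim of the lemma,
\[
\Phi=c_0\eta\,(-V+\kappa P),\qquad P(x)=\max_j|p_j(x)|=\sum_ta_t(x)\,\|x_t-\eta u_t\|_\infty .
\]

\subsection{No Stationary Point Before the Last Stage}

Put $\gamma=c_0\kappa\eta/(3\sqrt m)\le1/4$.

\begin{lemma}\label{lem:slope}
If $x\in\X$ and $D_S(x)>1/8$, there is $x'\in\X$ with $x'\ne x$ for which the directional derivative satisfies $\Phi'(x;x'-x)\le-\gamma\|x'-x\|$.
\end{lemma}

\begin{proof}
Let $t$ be the first index with $D_t(x)>1/8$. Then $A_s(x)=1$ for all $s\le t$.

\emph{Case 1: $q_t(x_t)<\eta$.} By \eqref{eq:q} and $\eta\le1/5$, we have $\|x_t-u_t\|^2>1/2$. With the other blocks fixed and block $t$ equal to $z$ near $x_t$, it follows that
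\[
\Phi/(c_0\eta)=\mathrm{const}-\psi_t(z)+\kappa\|z-\eta u_t\|_\infty .
\]
Let $w=x_t-\eta u_t$, which is nonzero because $q_t(\eta u_t)=\eta$. Change only block $t$, to $x_t'=(\eta+\|w\|/2)u_t$. Then $\|x'_t\|\le1$ and $\|x'-x\|\le\frac32\|w\|$.

We have $q_t(x_t')>\eta>q_t(x_t)$. As $q_t$ is concave and $\varphi$ is nondecreasing, the directional derivative of $\psi_t$ is nonnegative. By convexity, that of the norm is at most
\[
\frac{\|w\|}{2\sqrt m}-\|w\|_\infty\le-\frac{\|w\|}{2\sqrt m}\le-\frac{\|x'-x\|}{3\sqrt m}.
\]

\emph{Case 2: $q_t(x_t)\ge\eta$.} For $s<t$, \eqref{eq:q} gives $q_s(x_s)\ge5/8\ge\eta$. Thus $\varphi'(q_s(x_s))=1$ for all $s\le t$. Let $x_s'=u_s$ for $s\le t$ and $x_s'=x_s$ for $s>t$. Then $\|x'-x\|^2=D_t(x)>1/9$.

Every $D_s$ is nonincreasing along the segment from $x$ to $x'$. So $A_s$ stays equal to $1$ for $s\le t$, and the terms $A_s\psi_s$ with $s>t$ do not decrease. For $s\le t$, concavity and \eqref{eq:q} give
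\[
\ip{\nabla\psi_s(x_s)}{u_s-x_s}\ge q_s(u_s)-q_s(x_s)=1-q_s(x_s)\ge\|u_s-x_s\|^2 .
\]
Hence $V'(x;x'-x)\ge\|x'-x\|^2\ge\frac13\|x'-x\|$. Since $\kappa P$ is $\frac16$-Lipschitz, we obtain $\Phi'(x;x'-x)\le-\frac16c_0\eta\|x'-x\|\le-\gamma\|x'-x\|$.
\end{proof}

\begin{lemma}\label{lem:far}
There is $c=c(\rho)>0$ such that, for all $x\in\X$ with $q_S(x_S)\le0$ and all $\lambda\in\Delta_n$,
\[
\|\hat x_\Phi(x)-x\|^2\ge c\eta^2/m,\qquad \|\hat x_\lambda(x)-x\|^2+\Gamma(x,\lambda)\ge c\eta^2/m^2 .
\]
\end{lemma}

\begin{proof}
We first show that, for $z\in\X$,
\begin{equation}\label{eq:far}
\|z_S-u_S\|\ge0.61\quad\Longrightarrow\quad\|\hat x_\Phi(z)-z\|\ge\gamma/\rho .
\end{equation}
Let $\hat z=\hat x_\Phi(z)$. Optimality gives $\Phi'(\hat z;x'-\hat z)\ge-\rho\|\hat z-z\|\,\|x'-\hat z\|$ for all $x'\in\X$. If $D_S(\hat z)>1/8$, Lemma~\ref{lem:slope} gives \eqref{eq:far}. Otherwise $\|\hat z-z\|\ge0.61-1/\sqrt8\ge1/4\ge\gamma/\rho$.

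By \eqref{eq:q}, $\|x_S-u_S\|\ge\sqrt3/2$. So \eqref{eq:far} proves the first bound.

For the second, let $z=\hat x_\lambda(x)$ and $d=\|z-x\|$. We may assume $d\le1/4$, and then \eqref{eq:far} applies to $z$. Optimality of $z$ gives $\res(z,\lambda)\le\rho d$. The common term $V$ cancels in $\Gamma(\cdot,\lambda)$, so this function is $O(\eta)$-Lipschitz. Lemma~\ref{lem:prox} at $(z,\lambda)$, with $\mu_\ell=1$, now gives
\[
\gamma^2/\rho^2\le C(\rho)\bigl(d^2+\eta d+\Gamma(x,\lambda)\bigr).
\]
One of the three terms on the right is at least a constant multiple of $\eta^2/m$. In each case the second bound follows.
\end{proof}

\subsection{Each Stage Takes Many Queries}

\begin{lemma}\label{lem:hide}
Draw $u_1,\dots,u_S$ independently and uniformly. For any algorithm making $K$ joint queries, $\Pr(q_S(\bar x_S)\le0)\ge1/2$.
\end{lemma}

\begin{proof}
Let $x^1,\dots,x^K$ be the query points, and put $x^{K+1}=\bar x$. Let $E_t$ be the event that $q_t(x_t^k)\le0$ for all $k\le\min\{tN,K+1\}$, and let $E_0$ be the sure event. Since $SN\ge K+1$, it suffices to show $\Pr(E_S)\ge1/2$.

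\emph{Truncation.} Define the $t$-truncated oracle from \eqref{eq:hard} by deleting all terms with index above $t$, replacing $\psi_t$ by $0$, and replacing $a_t$ by $A_t$. Its answers depend only on the query, on $u_1,\dots,u_{t-1}$, and on the blocks $\xi_1,\dots,\xi_t$ of the sample.

If $q_t(x_t)\le0$, then $\|x_t-u_t\|^2\ge3/4$ by \eqref{eq:q}. In a neighborhood of such an $x$ we have $\psi_t=0$, $a_t=A_t$, and $A_s=0$ for $s>t$. So the $t$-truncated oracle and the true oracle agree at $x$.

\emph{Simulation.} Fix $t$. Run the algorithm with the same random seed and samples, but answer the first $(t-1)N$ queries with the $(t-1)$-truncated oracle, and the next $N$ with the $t$-truncated oracle. Let $B_t$ be the event that some point $x^k$ of this simulated run, with $k\le\min\{tN,K+1\}$, has $q_t(x_t^k)>0$.

On $E_{t-1}$, the two runs receive the same first $(t-1)N$ answers. Among the next $N$ queries, they keep receiving the same answers until a point with $q_t>0$ is proposed. Therefore $E_{t-1}\setminus E_t\subseteq B_t$.

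\emph{Change of measure.} The simulated run depends on $u_t$ only through block $t$ of at most $N$ distinct samples. Given $u_t$, the $t$th blocks of the samples are i.i.d. They are also independent of the seed, the other hidden vectors and all other blocks. We may thus draw a list of $N$ such blocks in advance and hand them out in order of first use. This covers the reuse of samples.

Let $\Pr_0$ be the law under which this list is replaced by uniform signs. Under $\Pr_0$, the simulated points are independent of $u_t$. For fixed $z$, Hoeffding's inequality gives $\Pr(\ip{u_t}{z}>\|z\|/2)\le e^{-m/8}$. Hence
\[
\Pr\nolimits_0(B_t)\le(K+1)e^{-m/8}\le(K+1)^{-3}.
\]
The likelihood ratio of the true law to $\Pr_0$ is a product of $mN$ factors of the form $1+\eta^2u_{t,j}\xi_{t,j}$. Its second moment under $\Pr_0$ is $(1+\eta^4/m)^{mN}\le e^{N\eta^4}=e$. By Cauchy--Schwarz, $\Pr(B_t)\le\sqrt e\,(K+1)^{-3/2}$.

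If $E_S$ fails, then $E_{t-1}\setminus E_t$ occurs for some $t$. Since $S\le K+1$ and $K\ge10$, this has probability at most $\sqrt{e/(K+1)}\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

By Lemma~\ref{lem:hide} and averaging, there is a fixed choice of $u_1,\dots,u_S$ for which $q_S(\bar x_S)\le0$ with probability at least $1/2$. The corresponding instance is regular by Lemma~\ref{lem:regular}. Lemma~\ref{lem:far} gives
\[
\mathcal E_\Phi\ge\frac{c\eta^2}{2m},\qquad \mathcal E_x+\mathcal E_\Gamma\ge\frac{c\eta^2}{2m^2}.
\]
Since $\eta=\Theta(K^{-1/5})$ and $m=\Theta(\log K)$, the theorem follows. \qed

\end{document}
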